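# The mean-field maximum principle for jump diffusions from a single contraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the maximum principle of Chighoub and Mezerdi for controlled jump diffusions with a mean-field cost. The control set is convex and the data are $C^1$. The dynamics have bounded derivatives, in $L^2$ of the Lévy measure for the jump coefficient. The functions averaged in the cost are Lipschitz, and the gradients of the costs grow at most linearly. One contraction estimate solves the state equation, bounds its dependence on the control and, after transposition, solves the adjoint equation. The cost is then the integral of one scalar function. Its first-order expansion gives the necessary condition and, when it is convex, the sufficient condition. From stochastic calculus, these proofs use only the Itô isometry, Doob's inequality and martingale representation. The non-degeneracy condition on the jumps in the original theorem is not needed.

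**MSC subject classifications:** 93E20; 60H10; 60H30

**Keywords:** Stochastic maximum principle; Jump diffusions; Mean-field control; Adjoint equation

## 1. Introduction

We consider the controlled jump diffusion

$$
dx_t=b(t,x_t,u_t)\,dt+\sigma(t,x_t,u_t)\,dB_t+\int_Z\gamma(t,x_{t-},u_t,z)\,\widetilde N(dt,dz),\qquad x_0\in\mathbb R^n \text{ given},\tag{1.1}
$$

and the problem of minimizing, over controls with values in a convex set, the cost

$$
J(u)=\mathbb E\Big[\int_0^T f(t,x_t,\mathbb E[\varphi(x_t)],u_t)\,dt+g(x_T,\mathbb E[\eta(x_T)])\Big].\tag{1.2}
$$

Chighoub and Mezerdi [8, Theorems 3.2 and 3.3] showed that an optimal control satisfies a variational inequality for the Hamiltonian, and that this inequality is sufficient under convexity. Their proof differentiates the state with respect to the control and solves the resulting variational equation through a fundamental matrix. Inverting that matrix requires a non-degeneracy condition on the jumps.

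The usual scheme goes back to Bensoussan [4]; see [2] for mean-field diffusions and [5, Lemmas 3.1–3.4] for a recent treatment with jumps. It consists of an estimate for the state, the convergence of difference quotients to the variational process, the solution of a backward stochastic differential equation (BSDE), and a duality computation by Itô's formula. The shortest arguments we know omit the second step by expressing cost increments through the Hamiltonian, as in Tang and Meng [15] and Meng [13]. This device comes from deterministic control [14,10]. These arguments still need separate well-posedness theories for the forward and backward equations, and Itô's formula to link the two.

Another line of work, begun by Bismut [7], views the adjoint process as a dual variable. Backhoff and Silva [3, Proposition 3.1 and Corollary 3.1] identify transposes of Brownian integral operators with solutions of BSDEs, using Itô's formula. Our Lemma 3.3 is the jump version of their proposition, with a direct proof. Jourani and Silva [9] obtain multipliers for nonlinear dynamics from a metric regularity theorem. Related ideas are the Hilbert spaces of semimartingales with jumps in [1] and the transposition solutions of BSDEs in [11].

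Our purpose is to combine these two known ideas so that most of the supporting theory becomes unnecessary. We take the integrand of the state as the unknown. The adjoint equation is then the transpose of an equation covered by the contraction estimate for the state, so it needs no estimate of its own. The duality relation is the definition of the transpose. We also treat the terminal cost as an atom of the time measure, and the mean-field dependence through a term of mean zero. Only one scalar function then has to be expanded.

The resulting proof invokes no variational equation, no existence theorem for forward or backward equations, and no multiplier theorem. It applies neither Itô's formula nor the Burkholder–Davis–Gundy or Gronwall inequalities. This is the sense in which it is simpler than the proofs above.

Section 2 gives the setting. Section 3 proves the necessary and the sufficient conditions. Section 4 illustrates them on mean-variance portfolio selection.

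## 2. Assumptions and problem formulation

Let $B$ be a $d$-dimensional Brownian motion. Let $N$ be an independent Poisson measure on $[0,T]\times Z$ with $\sigma$-finite Lévy measure $\nu$, where $Z$ is a Borel subset of a Euclidean space. Put $\widetilde N=N-\nu(dz)dt$. The filtration $(\mathcal F_t)_{t\le T}$ is the augmented one generated by $B$ and $N$.

**Notation.** A dot denotes a scalar product and $\top$ a transpose, that is, a Hilbert adjoint. The constant $C$ may change from line to line. All processes are measurable and adapted. As usual, an integrand is identified with its predictable representative modulo $dt\otimes\mathbb P$. In particular, $x_t$ and $x_{t-}$ define the same integrand. We use the following spaces.

- $\mathcal S^2$ consists of the càdlàg processes with $\mathbb E\sup_t|p_t|^2<\infty$.
- $\mathcal M^2$ consists of the vector or matrix processes with $\mathbb E\int_0^T|q_t|^2dt<\infty$, and $\mathcal L^2$ is its analogue for $L^2(\nu;\mathbb R^n)$-valued processes.
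- $\mathcal H=\mathcal M^2\times\mathcal M^2\times\mathcal L^2$ is the Hilbert space of square integrable processes with values in $V=\mathbb R^n\times\mathbb R^{n\times d}\times L^2(\nu;\mathbb R^n)$.

For $(q,r)\in\mathcal M^2\times\mathcal L^2$, set
$$M_t(q,r)=\int_0^tq_s\,dB_s+\int_0^t\!\int_Zr_s(z)\,\widetilde N(ds,dz).$$
We take two standard facts as given.

**(F1)** *Isometry and Doob's inequality.* $M(q,r)$ is a martingale in $\mathcal S^2$, and
$$\mathbb E[M_t(q,r)\cdot M_t(q',r')]=\mathbb E\int_0^t(q_s\cdot q'_s+r_s\cdot r'_s)\,ds.$$

**(F2)** *Martingale representation* (see [16]). Every $Y\in L^2(\mathcal F_T;\mathbb R^n)$ equals $\mathbb EY+M_T(q,r)$ for a unique $(q,r)\in\mathcal M^2\times\mathcal L^2$.

**Definition 2.1.** Fix a nonempty closed convex set $A\subset\mathbb R^m$. The set $\mathcal U$ of admissible controls consists of the $A$-valued processes $u$ with $\mathbb E\sup_t|u_t|^2<\infty$. A control is optimal if it minimizes $J$ over $\mathcal U$.

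We collect the dynamics in one map,
$$F(t,x,u)=\big(b(t,x,u),\ \sigma(t,x,u),\ \gamma(t,x,u,\cdot)\big),$$
and write $y$ for the mean-field argument of $f$ and $g$. All data are Borel measurable. We assume that, for some $K>0$ and $a_0\in A$, the following hold for all $t,x,y$ and all $u\in A$.

**(A1)** $b,\sigma,\gamma$ are $C^1$ in $(x,u)$, and $|F(t,0,a_0)|_V\le K$. The derivatives $F_x=(b_x,\sigma_x,\gamma_x)$ and $F_u=(b_u,\sigma_u,\gamma_u)$ have norm at most $K$ as linear maps into $V$.

**(A2)** $f,g,\varphi,\eta$ are $C^1$ in $(x,y,u)$. The quantities $|f(t,0,0,a_0)|$, $|\varphi_x|$ and $|\eta_x|$ are at most $K$. The gradients of $f$ and $g$ in $(x,y,u)$ are bounded by $K(1+|x|+|y|+|u|)$.

Integration along segments gives
$$|F(t,x,u)-F(t,x',u')|\le K|x-x'|+K|u-u'|.\tag{2.1}$$
It also shows that, for $\lambda=(p,q,r)\in V$, the scalar function $\lambda\cdot F$ is differentiable on $\mathbb R^n\times A$ with gradient $(F_x^\top\lambda,F_u^\top\lambda)$. Indeed, this expression is continuous in $(x,u)$ by Vitali's theorem, because $\int_E|r|(|\gamma_x|+|\gamma_u|)\,d\nu\le C\|r1_E\|_{L^2(\nu)}$ for every Borel set $E$.

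**Remark 2.2.** Hypotheses (H1) and (H2) of [8] imply (A1) and (A2), once two points left implicit there are spelled out.

- The bounds on $\gamma$ and its derivatives are taken in $L^2(\nu)$. For finite $\nu$ this follows from uniform bounds. For infinite $\nu$, uniform bounds do not make (1.1) meaningful, as $\gamma\equiv1$ shows.
- The bounded derivatives in (H2) include $f_y$ and $g_y$, which the printed list omits. Some such condition is needed to define the adjoint equation. For example, take $T=1$, $x_t=B_t$, $\varphi=\eta=0$ and $f=g=\arctan(ye^{x^2})/(1+x^2)$. Then $g$ and $g_x$ are bounded, but $\mathbb E[g_y(B_t,0)]=\infty$ for $t>1/2$.

We do not assume the non-degeneracy hypothesis (H3) of [8].

## 3. The stochastic maximum principle

Throughout this section we fix $u^\star\in\mathcal U$, with state $x^\star$. A star on a function means that it is evaluated along this pair, for instance $f_y^\star(t)=f_y(t,x_t^\star,\mathbb E[\varphi(x^\star_t)],u_t^\star)$. Both optimality conditions will follow from one formula for the cost, given in Lemma 3.4.

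### 3.1. Necessary conditions of optimality

For $\lambda=(p,q,r)\in V$, the Hamiltonian is
$$H(t,x,y,u,\lambda)=f+\lambda\cdot F=f+p\cdot b+\sum_{j=1}^dq^j\cdot\sigma^j+\int_Zr(z)\cdot\gamma(t,x,u,z)\,\nu(dz).\tag{3.1}$$
The adjoint equation for $\lambda_t=(p_t,q_t,r_t)$ is
$$
\begin{cases}
dp_t=-\big\{F_x^\star(t)^\top\lambda_t+f_x^\star(t)+\mathbb E[f_y^\star(t)]\,\varphi_x(x_t^\star)\big\}dt+q_t\,dB_t+\displaystyle\int_Zr_t(z)\,\widetilde N(dt,dz),\\[4pt]
p_T=g_x^\star+\mathbb E[g_y^\star]\,\eta_x(x_T^\star).
\end{cases}\tag{3.2}
$$

**Theorem 3.1** (Necessary conditions of optimality). *Assume (A1) and (A2). For every $u^\star\in\mathcal U$, equation (3.2) has a unique solution $\lambda=(p,q,r)\in\mathcal S^2\times\mathcal M^2\times\mathcal L^2$. If $u^\star$ is optimal, then $dt\otimes\mathbb P$-almost everywhere,*
$$H_u\big(t,x_t^\star,\mathbb E[\varphi(x_t^\star)],u_t^\star,\lambda_t\big)\cdot(a-u_t^\star)\ge0\qquad\text{for all }a\in A.\tag{3.3}$$

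We prepare the proof with a convention and three lemmas. Give the terminal time mass one, by setting
$$\mu=(dt+\delta_T)\otimes\mathbb P.$$
Let $L^2(\mu)$ be the corresponding space of adapted processes, with norm $\|\cdot\|$. An element $h$ consists of a process in $\mathcal M^2$ and a terminal value $h_T\in L^2(\mathcal F_T)$. **At time $T$ we read $f$ as $g$, $\varphi$ as $\eta$, and $F$ as $0$.** If $x^u$ is the state of $u$, then
$$J(u)=\int f(t,w_t^u)\,d\mu,\qquad w^u_t=\big(x^u_t,\ \mathbb E[\varphi(x_t^u)],\ u_t\big).$$

For $\zeta=(\beta,q,r)\in\mathcal H$, define
$$(I\zeta)_t=\int_0^t\beta_s\,ds+M_t(q,r).$$
By (F1) and the Cauchy–Schwarz inequality, $I\zeta\in\mathcal S^2$ and
$$\mathbb E|(I\zeta)_t|^2\le(1+T)\,\mathbb E\int_0^t|\zeta_s|^2ds.$$
Thus $I:\mathcal H\to L^2(\mu)$ is bounded. Following Bielecki [6], we use the equivalent norm on $\mathcal H$ given by $\|\zeta\|_\theta^2=\mathbb E\int_0^Te^{-\theta t}|\zeta_t|^2dt$, with $\theta=4K^2(1+T)$. Integrate the last inequality against $e^{-\theta t}dt$. Since $\int_s^Te^{-\theta t}dt\le e^{-\theta s}/\theta$, we obtain
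$$K\|I\zeta\|_\theta\le\tfrac12\|\zeta\|_\theta.\tag{3.4}$$
Transposes always refer to the unweighted scalar products.

**Lemma 3.2.** *For each $u\in\mathcal U$, equation (1.1) has a unique solution in $\mathcal S^2$, and $J(u)$ is finite. Moreover, $\|w^u-w^v\|\le C\|u-v\|$ for all $u,v\in\mathcal U$.*

**Proof.** Equation (1.1) says that $x=x_0+I\zeta$, where $\zeta\in\mathcal H$ satisfies $\zeta=F(\cdot,x_0+I\zeta,u)$. By (2.1) and (3.4),
$$\|F(\cdot,x_0+I\zeta,u)-F(\cdot,x_0+I\zeta',v)\|_\theta\le\tfrac12\|\zeta-\zeta'\|_\theta+K\|u-v\|_\theta.$$
Hence there is a unique fixed point $\zeta^u$, and $\|\zeta^u-\zeta^v\|_\theta\le2K\|u-v\|_\theta$. The estimate for $w$ follows because $I$ is bounded and $\varphi$ is Lipschitz. The cost is finite because $|f(t,w)|\le C(1+|w|^2)$. $\square$

**Lemma 3.3.** *For $h\in L^2(\mu)$, the equation*
$$p_t=h_T+\int_t^Th_s\,ds-M_T(q,r)+M_t(q,r),\qquad 0\le t\le T,\tag{3.5}$$
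*has a unique solution $(p,q,r)\in\mathcal S^2\times\mathcal M^2\times\mathcal L^2$. As an element of $\mathcal H$, this solution is $I^\top h$.*

**Proof.** Put $Y=h_T+\int_0^Th_s\,ds$. Since $\mathcal F_0$ is trivial, (3.5) is equivalent to
$$Y=\mathbb EY+M_T(q,r),\qquad p_t=\mathbb EY-\int_0^th_s\,ds+M_t(q,r).$$
So (F2) gives existence and uniqueness.

Now let $\zeta=(\beta,q',r')\in\mathcal H$ and $M'=M(q',r')$. We have $\mathbb E[h_t\cdot M'_t]=\mathbb E[h_t\cdot M'_T]$ because $h$ is adapted. Therefore (F1) gives
$$\int h\cdot M'\,d\mu=\mathbb E[Y\cdot M'_T]=\mathbb E\int_0^T(q_s\cdot q'_s+r_s\cdot r'_s)\,ds.$$
By Fubini's theorem, and by conditioning (3.5) on $\mathcal F_s$,
$$\int h_t\cdot\Big(\int_0^t\beta_s\,ds\Big)d\mu=\mathbb E\int_0^T\beta_s\cdot\Big(h_T+\int_s^Th_t\,dt\Big)ds=\mathbb E\int_0^T\beta_s\cdot p_s\,ds.$$
The sum of these identities is $\langle h,I\zeta\rangle=\langle(p,q,r),\zeta\rangle$. $\square$

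**Lemma 3.4.** *Equation (3.2) has a unique solution $\lambda\in\mathcal S^2\times\mathcal M^2\times\mathcal L^2$. Let $h_t$ be the expression in braces in (3.2), so that $h_T=p_T$ by our convention. Define the random function*
$$\Theta_t(x,y,u)=f(t,x,y,u)+\big[\lambda_t\cdot F(t,x,u)-h_t\cdot(x-x_0)\big]+\big[\mathbb E[f^\star_y(t)]\,\varphi(x)-f_y^\star(t)\,y\big].$$
*Then, with $w^\star=w^{u^\star}$,*
$$J(u)=\int\Theta(w^u)\,d\mu\quad\text{for all }u\in\mathcal U,\qquad\nabla\Theta(w^\star)=(0,0,H_u^\star).\tag{3.6}$$

**Proof.** Let $D:L^2(\mu)\to\mathcal H$ be multiplication by $F_x^\star$. Let $c=f_x^\star+\mathbb E[f_y^\star]\varphi_x^\star$, which lies in $L^2(\mu)$ by (A2). Equation (3.2) is (3.5) with $h=D^\top\lambda+c$. By Lemma 3.3, it is equivalent to $\lambda=I^\top(D^\top\lambda+c)$, that is,
$$(\mathrm{Id}-DI)^\top\lambda=I^\top c.$$
By (3.4), $DI$ has norm at most $1/2$ for $\|\cdot\|_\theta$. So $\mathrm{Id}-DI$ has a bounded inverse on $\mathcal H$, and so does its transpose. This proves existence and uniqueness.

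Now evaluate the two brackets in $\Theta$ at $w^u$. Each term is a product of square integrable factors. The first bracket has integral $\langle\lambda,\zeta^u\rangle-\langle h,I\zeta^u\rangle$, which vanishes because $\lambda=I^\top h$. The second has expectation zero at each time, because there $y=\mathbb E[\varphi(x_t^u)]$. This gives the formula for $J$.

Finally, at $w^\star$ we have $\Theta_x=D^\top\lambda+c-h=0$, $\Theta_y=f_y^\star-f_y^\star=0$ and $\Theta_u=H_u^\star$. $\square$

**Proof of Theorem 3.1.** Only (3.3) remains. By (A1) and (A2), there is $G\in L^2(\mu)$ such that
$$|\nabla\Theta(w)|\le G+C|w-w^\star|\qquad\text{for }w\in\mathbb R^n\times\mathbb R\times A.\tag{3.7}$$
One may take $G=C(1+|w^\star|+\mathbb E|w^\star|+|h|+|\lambda|1_{\{t<T\}})$.

Given $v\in\mathcal U$, put $u^k=u^\star+(v-u^\star)/k\in\mathcal U$ and $\Delta_k=w^{u^k}-w^\star$ for $k\ge1$. Lemma 3.2 gives $\|\Delta_k\|\le C/k$. Hence $S=(\sum_k|\Delta_k|^2)^{1/2}$ belongs to $L^2(\mu)$, and in particular $\Delta_k\to0$ almost everywhere.

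Define $R_k$, with $R_k=0$ where $\Delta_k=0$, by
$$\Theta(w^\star+\Delta_k)-\Theta(w^\star)=\nabla\Theta(w^\star)\cdot\Delta_k+R_k|\Delta_k|.$$
Differentiability gives $R_k\to0$ almost everywhere. The mean value theorem and (3.7) give $|R_k|\le2G+CS$. Thus $\|R_k\|\to0$ by dominated convergence. By optimality, (3.6) and the Cauchy–Schwarz inequality,
$$0\le k\big(J(u^k)-J(u^\star)\big)\le\int H_u^\star\cdot(v-u^\star)\,d\mu+C\|R_k\|.$$
Letting $k\to\infty$ yields $\int H_u^\star\cdot(v-u^\star)\,d\mu\ge0$.

For $a\in A$, choose $v=a$ on the set $\{H_u^\star\cdot(a-u^\star)<0\}$ and $v=u^\star$ elsewhere. This control is admissible, so that set is $\mu$-null. Letting $a$ run through a countable dense subset of $A$ proves (3.3). $\square$

### 3.2. Sufficient conditions of optimality

Formula (3.6) also makes the classical convexity argument of Mangasarian [12] immediate.

**Theorem 3.5** (Sufficient conditions of optimality). *Assume (A1) and (A2). Let $u^\star\in\mathcal U$, and let $\lambda$ solve (3.2). Suppose that, $dt\otimes\mathbb P$-almost everywhere,*

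1. *$H(t,\cdot,\cdot,\cdot,\lambda_t)$ and $g$ are convex;*
2. *$x\mapsto\mathbb E[f_y^\star(t)]\varphi(x)$ and $x\mapsto\mathbb E[g_y^\star]\eta(x)$ are convex;*
3. *$u_t^\star$ minimizes $a\mapsto H(t,x_t^\star,\mathbb E[\varphi(x_t^\star)],a,\lambda_t)$ over $A$.*

*Then $u^\star$ is optimal.*

**Remark 3.6.** Condition 2 holds if $\varphi,\eta$ are convex and $f_y,g_y\ge0$, which are the assumptions of [8, Theorem 3.3]. It also holds for affine $\varphi,\eta$, with no sign condition.

**Proof of Theorem 3.5.** The function $\Theta$ differs from $H+\mathbb E[f_y^\star]\varphi$ by an affine function. By conditions 1 and 2 it is therefore convex $\mu$-almost everywhere, including at time $T$. Condition 3 implies (3.3), and $H_u^\star=0$ at time $T$. So for every $u\in\mathcal U$,
$$\Theta(w^u)-\Theta(w^\star)\ge\nabla\Theta(w^\star)\cdot(w^u-w^\star)=H_u^\star\cdot(u-u^\star)\ge0.$$
Integrating and using (3.6) gives $J(u)\ge J(u^\star)$. $\square$

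## 4. An application to mean-variance portfolio selection

Since (A2) allows quadratic costs, Theorem 3.5 applies directly to the portfolio found in [8, Section 4]; see [17,2] for the Brownian case. An investor who holds the amount $\pi_t\in\mathbb R$ in a stock has wealth
$$dx_t=(\rho_tx_t+\alpha_t\pi_t)\,dt+\pi_t\,dL_t,\qquad dL_t=\sigma_t\,dB_t+\int_Z\gamma_t(z)\,\widetilde N(dt,dz).$$
Here $n=d=1$ and the coefficients are deterministic. We assume that the interest rate $\rho$, the excess return $\alpha$ and $\Sigma_t=\sigma_t^2+\int_Z\gamma_t^2\,d\nu$ are bounded, and that $\Sigma$ is bounded away from zero. No sign constraint is imposed on the wealth.

The cost is $-\mathbb E[x_T]+\kappa\operatorname{Var}[x_T]$, with $\kappa>0$. It corresponds to $f=\varphi=0$, $\eta(x)=x$ and $g(x,y)=-x+\kappa(x-y)^2$. Put $\Lambda=\alpha^2/\Sigma$.

**Theorem 4.1.** *Under these assumptions, an optimal portfolio is*
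$$\pi_t^\star=\frac{\alpha_t}{\Sigma_t}\Big(x_0e^{\int_0^t\rho_sds}+\frac1{2\kappa}e^{\int_0^T\Lambda_sds-\int_t^T\rho_sds}-x^\star_{t-}\Big).$$

**Proof.** By Lemma 3.2, there is $X\in\mathcal S^2$ with
$$dX_t=(\rho_t-\Lambda_t)X_t\,dt-\frac{\alpha_t}{\Sigma_t}X_{t-}\,dL_t,\qquad X_0=-\frac1{2\kappa}e^{\int_0^T(\Lambda_s-\rho_s)ds}.$$
The control $\pi_t^\star=-\alpha_tX_{t-}/\Sigma_t$ is admissible. Its wealth is $x_t^\star=X_t+(x_0-X_0)e^{\int_0^t\rho_sds}$, so it has the stated form.

Since $\mathbb E[X_T]=-1/(2\kappa)$ and $\mathbb E[g_y^\star]=0$, the terminal value in (3.2) is $2\kappa X_T$. Let $P_t=2\kappa e^{\int_t^T(2\rho_s-\Lambda_s)ds}$. Then
$$d(P_tX_t)=-\rho_tP_tX_t\,dt+P_t\pi_t^\star\,dL_t,$$
so $(p,q,r)=(PX,P\sigma\pi^\star,P\gamma\pi^\star)$ solves (3.2). The Hamiltonian is affine in $(x,\pi)$, and $H_\pi=P(\alpha X+\Sigma\pi^\star)=0$ almost everywhere. As $g$ is convex and $\eta$ is affine, Theorem 3.5 applies. $\square$

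## 5. Conclusion

Under (A1) and (A2), for a convex control set, the estimate (3.4) solves both the state equation and the adjoint equation. Transposition then gives the cost formula (3.6). The necessary condition follows from that formula by dominated convergence, and the sufficient condition by convexity. This recovers both theorems of [8], without the non-degeneracy hypothesis on the jumps and with quadratic costs allowed.
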